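# An incremental descent method that protects every objective with logarithmically many gradients per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ objectives on $\mathbb R^n$ with Lipschitz gradients, multi-objective steepest descent uses $O(m/\epsilon^2)$ queries to find an $\epsilon$-critical point that is no worse than the starting point in any objective. The incremental method of Oliveira and Takahashi removes the factor $m$, but it does not protect the individual objectives, and it bounds a criticality measure built from outdated gradients. We give a randomized incremental method that meets both requirements, for the true measure, with
$$O\left(\frac{r\log m}{\epsilon^2}+\frac{m\sqrt{\log m}}{\epsilon}\right)$$
expected queries, where $r\le\min\{m,n\}$ bounds the rank of the Jacobian. In every fixed dimension, the coefficient of $1/\epsilon^2$ thus falls from $m$ to $\log m$. No convexity and no bound on the gradients is assumed. We also prove that $\Omega(m/\epsilon)$ queries are necessary already for $r=2$, so that for bounded rank the method is optimal up to a factor $\log m$. If a fixed fraction of the objectives may be left unprotected, $O(r\epsilon^{-2}\log(1/\epsilon))$ gradients suffice for objectives bounded from below, whatever the value of $m$.

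## 1 Introduction

This paper concerns the cost of finding critical points of $F=[f_1,\dots,f_m]^T:\mathbb R^n\to\mathbb R^m$, where each $\nabla f_i$ is $L$-Lipschitz. A *query* specifies one index $i$ and one point $x$, and returns $f_i(x)$ and $\nabla f_i(x)$. Proximity to criticality is measured by
$$\omega(x)\equiv\max_{\|d\|\le1}\ \min_{i}\ \big(-\nabla f_i(x)^Td\big).\tag{1}$$
This is the distance from the origin to the convex hull of the gradients. It vanishes exactly when there is no common descent direction [6].

Given a starting point $x_0$, we call $x$ an *$\epsilon$-solution* if
$$\omega(x)\le\epsilon\qquad\text{and}\qquad f_i(x)\le f_i(x_0)\ \text{ for all } i.$$
Throughout, we write
$$\Delta\equiv\sup_x\min_i\big(f_i(x_0)-f_i(x)\big),\qquad T\equiv1+\frac{L\Delta}{\epsilon^2},\qquad\lambda\equiv1+\ln m .$$
The gap $\Delta$ is the merit function of [15] at $x_0$. We assume it is finite, which holds as soon as one objective is bounded from below.

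We also fix an integer $r\ge1$ such that the Jacobian of $F$ has rank at most $r$ everywhere. This is no restriction, since $r=\min\{m,n\}$ is always valid. Smaller values are available when the objectives depend on $x$ through a few shared nonlinear outputs. The span of the gradients may vary with $x$ and need not be known.

The reference method is steepest descent [6, 7]. While $\omega>\epsilon$, each of its steps lowers every objective by order $\epsilon^2/L$. It therefore finds an $\epsilon$-solution with $O(mT)$ queries.

**Problem description.** Oliveira and Takahashi [11] asked whether a multi-objective method can avoid the factor $m$. Their method stores one vector $\hat g_i$ per objective and refreshes two of them per iteration. It moves along the shortest $\hat V$ satisfying $\hat g_i^T\hat V\le-\|\hat g_i\|$ for all $i$. For objectives bounded from below, their main theorem gives
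$$\min_{l<k}\ \frac{\min_i\|\nabla f_i(x_l)\|}{\|\hat V_l\|}=O(1/\sqrt k).\tag{2}$$
When all stored gradients are current, the ratio in (2) is at most $\omega(x_l)$, as one sees by taking $d=\hat V_l/\|\hat V_l\|$ in (1). Three observations show where (2) can be strengthened.

**P1.** *Outdated gradients do not by themselves certify criticality.* Take $f_1=f_2=f_3=x^2/2$, $x_0=3/4$, exact initial gradients and Armijo parameter $1/4$. The method steps to $-1/4$. There the stored gradients disagree in sign, so it stops at a non-critical point.

**P2.** *The bound (2) does not compare the individual objectives with their starting values.*

**P3.** *Without such a comparison, the worst-case cost is already known.* Gradient descent on $f_1$ alone reaches $\omega\le\epsilon$ with $O(1/\epsilon^2)$ queries, as noted in [11]. By [2], this order cannot be improved.

It remains to obtain the saving sought in [11] together with the two guarantees of steepest descent. We ask two questions.

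**Q1.** *Can an $\epsilon$-solution be found without multiplying $1/\epsilon^2$ by a power of $m$?*

**Q2.** *How much dependence on $m$ is unavoidable, and what can be guaranteed with none?*

Our main result, Theorem 3.2, answers **Q1** positively for every fixed dimension or rank. Theorems 3.5 and 3.6 address **Q2**. The table shows the dependence on $m$, $r$ and $\epsilon$.

| Result | Quantity made small | Objectives protected | Cost |
|---|---|---|---|
| Steepest descent [7] | $\omega$ | all | $O(m\epsilon^{-2})$ |
| Incremental central descent [11] | ratio in (2) | no guarantee | $O(\epsilon^{-2})$ gradients |
| Theorem 3.2 | $\omega$ | all | $O(r\lambda\epsilon^{-2}+m\sqrt\lambda\,\epsilon^{-1})$ |
| Theorem 3.5, $r=2$ | $\omega$ | all | $\Omega(m\epsilon^{-1})$ |
| Theorem 3.6 | $\omega$ | all but $\delta m$ | $O(r\delta^{-1}\epsilon^{-2}\log\epsilon^{-1})$ |

Theorem 3.2 improves on $O(mT)$ when $r\lambda\ll m$ and $\lambda\ll T$. It gives no improvement when the rank is comparable to $m$.

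**Paper layout.** Section 1.1 reviews earlier work and credits the ideas we borrow. Section 2 introduces a set of directions defined by old gradients and shows that a small sample controls all of its members. Section 3 contains the three theorems, and Section 4 discusses their limits. An auxiliary lemma for the lower bound is proved in the appendix.

### 1.1 On scalarization and the sampling of objectives

A fixed average of the objectives can be made $\epsilon$-stationary with $O(m+\sqrt m/\epsilon^2)$ queries by variance reduction [5]. This is optimal for that task in high dimension [12]. Tran and Vicente [16] alternate between objectives, also in order to minimize a fixed weighted sum. Lowering such a sum may raise some of its terms.

Other methods adapt the weights at reduced cost; see the survey [9]. Xiao, Ban and Ji [18] sample objectives and prove stationarity bounds. The periodic method of [19] has a backpropagation complexity independent of $m$. That measure charges one unit for the gradient of a weighted sum, which costs $m$ queries here. We know of no published bound better than $O(mT)$ for $\epsilon$-solutions under our assumptions.

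**Sampled constraints and the soft maximum.** The closest work in technique is that of Carmon, Jambulapati, Jin and Sidford [3] on minimizing a maximum of convex Lipschitz functions. From it we take the sampling from softmax weights that stay frozen between full passes. Our lower bound combines their random assignment of the links of a chain to the functions with a hidden path in the tradition of [17].

Keeping old gradients as linear constraints is the idea of [11]. Relaxing them by age resembles the locality measures of bundle methods [10]. That a few sampled constraints control most of the others in low dimension is the principle behind [4, 8]. Those bounds do not apply directly here, because our constraints depend on earlier samples; see [1] for this obstruction. We use a sequential cover in the sense of [13] instead. The new step is to combine the constraints of all ages, so that the number of gradients per step is only logarithmic in $m$.

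## 2 The admissible directions

Let $\ell>0$ be an estimate of $L$, and set
$$\kappa\equiv\epsilon/9,\qquad\alpha\equiv\kappa/\ell,\qquad\theta\equiv\alpha\kappa=\frac{\epsilon^2}{81\ell}.$$
Consider a path $y_0,y_1,\dots$ with $\|y_{s+1}-y_s\|\le\alpha$. For a direction $d$, define
$$v_{s,i}(d)\equiv\frac{\nabla f_i(y_s)^Td+\epsilon}{\kappa},\qquad e_{s,i}(d)\equiv\max\{v_{s,i}(d)-4,\,0\}.$$
We call $e_{s,i}(d)$ the *excess* of objective $i$. At time $t$, some gradients $\nabla f_i(y_s)$ with $s\le t$ are stored. The set of *admissible directions* is
$$D_t\equiv\big\{d:\ \|d\|\le1,\ \ v_{s,i}(d)\le t-s\ \text{ for every stored }\nabla f_i(y_s)\big\}.\tag{3}$$
Each constraint thus loosens by one unit per step.

Our algorithms may select $d_t\in D_t$ by any fixed rule. For example, minimizing $\|d\|^2$ under the linear constraints in (3) either produces a member of $D_t$ or shows that $D_t$ is empty.

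In the rest of this section we assume $\ell\ge L$. Then
$$|v_{s,i}(d)-v_{s',i}(d)|\le|s-s'|\qquad\text{whenever }\|d\|\le1.\tag{4}$$

**Lemma 2.1.**

1. *If $D_t$ is empty, then $\omega(y_t)<\epsilon$.*
2. *If $\|d\|\le1$, then $f_i(y_t+\alpha d)-f_i(y_t)\le\theta\,(e_{t,i}(d)-4)$ for every $i$.*

*Proof.* If $\omega(y_t)\ge\epsilon$, a maximizer $d$ in (1) has $v_{t,i}(d)\le0$ for all $i$. By (4), it belongs to $D_t$. For part 2, the Lipschitz condition bounds the difference by
$$\alpha\big(\kappa v_{t,i}(d)-\epsilon\big)+\tfrac12\ell\alpha^2=\theta\big(v_{t,i}(d)-\tfrac{17}2\big)\le\theta\,(e_{t,i}(d)-4).\qquad\square$$

Part 1 removes the difficulty in **P1**. By part 2, it remains to control the excess. An objective with a large excess would have excluded $d$ had it been sampled at any of a proportionally large number of recent steps. The next lemma turns this observation into a bound that holds for all directions at once.

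**Lemma 2.2.** *Fix $y_0$, an integer $t\ge1$, a set $U\subseteq\{1,\dots,m\}$, a probability vector $p$ and $\eta\in(0,1)$. Let $I_1,\dots,I_t$ be batches of independent draws from $p$, with prescribed sizes at least $b$. Suppose that each $y_s$ is determined by $I_1,\dots,I_{s-1}$. Then, with probability at least $1-\eta$, every $d$ such that*
$$\|d\|\le1,\qquad|v_{0,i}(d)|\le t\ \ (i\in U),\qquad v_{s,i}(d)\le t-s\ \ (1\le s\le t,\ i\in I_s)\tag{5}$$
*satisfies*
$$\sum_{i\in U}p_i\,e_{t,i}(d)\le\frac8b\Big(4r\ln(2t)+\ln\frac1\eta\Big).$$

*Proof.* Write $v_s(d)=(v_{s,i}(d))_{i\in U}$, and give $\mathbb R^U$ the maximum norm. Let $J=\lfloor\log_2t\rfloor$, and put $s_j=t+1-2^j\ge1$ for $0\le j\le J$.

Block $0$ consists of the time $t$. For $j\ge1$, block $j$ consists of the times $s_j\le s<s_{j-1}$. The blocks occur in the order $J,\dots,0$, and their lengths $\nu_j$ satisfy $\nu_0+\dots+\nu_j=2^j$.

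**Step 1: a finite family of approximations.** The set $\mathcal V_j=\{v_{s_j}(d):d\in\mathbb R^n\}$ is an affine space of dimension at most $r$. It is determined before the draws of block $j$.

For any $w\in\mathbb R^U$, the set
$$\{v\in\mathcal V_j:\ \|v-w\|_\infty\le3\cdot2^j\}$$
has a $2^j$-net of at most $13^r$ points. Indeed, take a maximal $2^j$-separated subset. The open balls in $\mathcal V_j$ of radius $2^{j-1}$ about its points are disjoint. They lie in a single ball in $\mathcal V_j$ of radius $13\cdot2^{j-1}$, so comparing volumes gives the bound.

Fix a rule that lists such a net as exactly $13^r$ vectors. Repetitions are allowed, and the entries are arbitrary if the set is empty.

A *word* $\sigma\in\{1,\dots,13^r\}^{J+1}$ now defines random vectors $w_J,\dots,w_0$. Start from $w_{J+1}=0$, and let $w_j$ be entry $\sigma_j$ of the list for $\mathcal V_j$ and $w_{j+1}$. Put
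$$B_j=\{i\in U:\ w_{j,i}\ge2^{j+1}\},\qquad\Lambda=b\sum_{j=0}^J\nu_j\,p(B_j).$$
Say that the word *survives* if, for every $j$, no index drawn in block $j$ lies in $B_j$.

**Step 2: surviving words have small $\Lambda$.** Fix a word. The set $B_j$ is determined before the draws of block $j$. Given the past, that block therefore misses $B_j$ with probability at most $\exp(-b\nu_jp(B_j))$. Conditioning block by block gives
$$\mathbb E\big[\mathbf 1\{\text{the word survives}\}\exp(\Lambda)\big]\le1.$$
Apply Markov's inequality and a union bound over the words. With probability at least $1-\eta$, every surviving word has
$$\Lambda\le r(J+1)\ln13+\ln\frac1\eta\le4r\ln(2t)+\ln\frac1\eta.\tag{6}$$

**Step 3: each $d$ satisfying (5) is tracked by a surviving word.** By (4) and (5),
$$\|v_{s_J}(d)-w_{J+1}\|_\infty\le t+s_J\le3\cdot2^J.$$
For $j<J$, if $\|v_{s_{j+1}}(d)-w_{j+1}\|_\infty\le2^{j+1}$, then (4) gives $\|v_{s_j}(d)-w_{j+1}\|_\infty\le3\cdot2^j$. We can therefore choose the letters of a word one after another so that
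$$\|v_{s_j}(d)-w_j\|_\infty\le2^j\qquad(0\le j\le J).$$
If $i\in U$ is drawn at a time $s$ in block $j$, then
$$w_{j,i}\le2^j+(s-s_j)+(t-s)=2^{j+1}-1.$$
Hence $i\notin B_j$, and the word survives.

**Step 4: $\Lambda$ bounds the excess.** Let $i\in U$ have positive excess. Choose $q\ge0$ with $2^{q+2}\le v_{t,i}(d)<2^{q+3}$. Since $v_{t,i}(d)\le2t<2^{J+2}$, we have $q<J$. For every $j\le q$,
$$w_{j,i}\ge v_{t,i}(d)-(t-s_j)-2^j\ge2^{j+1},$$
so $i\in B_j$. Consequently
$$e_{t,i}(d)\le8\cdot2^q\le8\sum_j\nu_j\mathbf 1\{i\in B_j\}.$$
Summing with weights $p_i$ bounds the weighted excess by $8\Lambda/b$, and (6) finishes the proof. $\square$

One full pass at $y_0$ removes the restriction to $U$, however large the gradients are.

**Proposition 2.3.** *In the setting of Lemma 2.2, let $t\le m$ and $b\ge80r\lambda$. Suppose that all $m$ gradients at $y_0$ are stored, together with $\nabla f_i(y_s)$ for $1\le s\le t$ and $i\in I_s$. Then, with probability at least $1-1/(10m)$,*
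$$\sum_{i=1}^mp_i\,e_{t,i}(d)\le1\qquad\text{for every }d\in D_t.$$

*Proof.* Let $U(d)=\{i:v_{0,i}(d)\ge-t\}$. Every $d\in D_t$ satisfies (5) with $U=U(d)$. For $i\notin U(d)$, inequality (4) gives $v_{t,i}(d)<0$, so the excess of $i$ is zero.

As $d$ ranges over $\mathbb R^n$, the sets $U(d)$ are cut out by halfspaces from the $m$ fixed vectors $\nabla f_i(y_0)$. These vectors lie in a space of dimension at most $r$, where halfspaces have VC dimension at most $r+1$. By Sauer's lemma [14], a family of subsets of $m$ elements with this VC dimension has at most $(m+1)^{r+1}$ members.

Apply Lemma 2.2 to each member, with $1/\eta=10m(m+1)^{r+1}$. We have $\ln(2t)\le\lambda$ and
$$\ln(1/\eta)\le3\lambda+\lambda+(r+1)\lambda\le6r\lambda.$$
The bound of the lemma is therefore at most $80r\lambda/b\le1$. $\square$

## 3 Incremental descent along admissible directions

We measure progress by
$$h_i(x)\equiv\frac{f_i(x)-f_i(x_0)}{\theta},\qquad\Phi_\mu(x)\equiv\mu\ln\sum_{i=1}^m\exp\big(h_i(x)/\mu\big).$$
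The derivative of $\Phi_\mu(x)$ in $\mu$ is the entropy of a probability vector on $m$ points, and so is at most $\ln m$. Hence, for $\mu>0$ and $a\ge0$,
$$\max_ih_i(x)\le\Phi_\mu(x),\qquad\Phi_{\mu+a/\lambda}(x)\le\Phi_\mu(x)+a.\tag{7}$$

### 3.1 A leading term logarithmic in the number of objectives

The method works in epochs separated by full passes. As the objectives fall further below their starting values, the epochs become longer.

> **Algorithm 1. Incremental admissible descent** (input $x_0,\epsilon,\ell,r$)
>
> Set $x\leftarrow x_0$, $k\leftarrow1$ and $b\leftarrow\lceil80r\lambda\rceil$. Query all objectives at $x$.
>
> While $\omega(x)>\epsilon$, perform the following epoch.
>
> 1. Set $\mu\leftarrow k/\lambda$, $A\leftarrow\min\{m,\max\{1,\lfloor\sqrt\mu\rfloor\}\}$ and $p_i\propto\exp(h_i(x)/\mu)$.
> 2. Set $y_0\leftarrow x$, and keep in storage only the $m$ gradients at $x$.
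> 3. For $t=0,\dots,A-1$:
>    - If $t\ge1$, draw $b$ independent indices from $p$, and query and store their gradients at $y_t$.
>    - If $D_t$ is empty, query all objectives at $y_t$. Return $y_t$ if it is an $\epsilon$-solution, and FAIL otherwise.
>    - Select $d_t\in D_t$ and set $y_{t+1}\leftarrow y_t+\alpha d_t$.
> 4. Query all objectives at $y_A$. If $\Phi_{(k+A)/\lambda}(y_A)\le2-k-A$, *accept* the epoch and set $x\leftarrow y_A$, $k\leftarrow k+A$. Otherwise *reject* it.
> 5. If rejected epochs outnumber accepted ones, return FAIL.
>
> Return $x$.

The cost and the correctness of the output depend neither on the draws nor on whether $\ell\ge L$.

**Lemma 3.1.** *Let $\ell>0$ and $K=2+81\ell\Delta/\epsilon^2$. Algorithm 1 stops after at most*
$$15bK+12m\sqrt{\lambda K}$$
*queries, and any point that it returns is an $\epsilon$-solution.*

*Proof.* The inequality
$$\Phi_{k/\lambda}(x)\le2-k\tag{8}$$
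holds initially, because $(\ln m)/\lambda\le1$. Step 4 preserves it. Either $k=1$ and $x=x_0$, or $k\ge2$ and (7) gives $h_i(x)\le0$ for all $i$. So the point returned on leaving the loop is an $\epsilon$-solution. A point returned in step 3 is checked directly.

Since $\max_ih_i(x)\ge-\Delta/\theta$, inequality (8) also gives $k\le K$. Thus at most $K/m$ accepted epochs have $A=m$. Every other accepted epoch has $\frac12\sqrt{k/\lambda}\le A\le k$, and so raises $\sqrt k$ by
$$\frac{A}{\sqrt{k+A}+\sqrt k}\ge\frac1{5\sqrt\lambda}.$$
There are therefore at most $5\sqrt{\lambda K}+K/m$ accepted epochs. By step 5, the total number of epochs is at most
$$10\sqrt{\lambda K}+2K/m+1.$$

An epoch makes one full pass and at most $b(A-1)$ other queries, where $A-1\le\min\{m,\sqrt{K/\lambda}\}$. The full passes, including the initial one, cost at most $12m\sqrt{\lambda K}+2K$. The other queries number at most $b(10K+2K+K)$. Adding the two bounds proves the claim. $\square$

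**Theorem 3.2 (main theorem).** *Let $f_1,\dots,f_m$ have $L$-Lipschitz gradients, Jacobian rank at most $r$, and $\Delta<\infty$. If $\ell\ge L$, Algorithm 1 returns an $\epsilon$-solution with probability at least $8/9$, and every point $y$ that it queries satisfies $f_i(y)\le f_i(x_0)$ for all $i$. Repeating it with $\ell=L$ until it succeeds yields an $\epsilon$-solution after an expected number of queries*
$$O\big(r\lambda\,T+m\sqrt{\lambda T}\big).\tag{9}$$

*Proof.* Condition on the history before an epoch. For each point $y_\tau$ that the epoch reaches, let
$$E_i(\tau)=\sum_{t<\tau}e_{t,i}(d_t).$$
All gradients at $y_0$ are stored, so $v_{0,i}(d_t)\le t$. By (4), $e_{t,i}(d_t)\le2t$. The choice of $A$ and Lemma 2.1 now give
$$0\le E_i(\tau)\le A(A-1)\le\mu,\qquad h_i(y_\tau)\le h_i(x)+E_i(\tau)-4\tau.\tag{10}$$
For $\tau\ge1$, it follows from (7), (8) and $\mu\le k$ that
$$h_i(y_\tau)\le2-k+\mu-4<0.$$
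This proves the claim about queried points. Together with Lemma 2.1, part 1, it also shows that step 3 never returns FAIL.

Next we bound the probability of rejection. If the epoch stops early, extend its path as a constant path with fictitious batches, so that Proposition 2.3 applies at every time $1\le t<A$. All excesses vanish at $t=0$, and $A\le m$. With probability at least $9/10$, therefore, every executed step has $\sum_ip_ie_{t,i}(d_t)\le1$.

Suppose that this event holds and that the epoch reaches $y_A$. Using (10) and $\exp(z)\le1+2z$ on $[0,1]$, we obtain
$$\begin{aligned}
\Phi_\mu(y_A)&\le\Phi_\mu(x)-4A+\mu\ln\sum_ip_i\exp\big(E_i(A)/\mu\big)\\
&\le2-k-4A+2\sum_ip_iE_i(A)\\
&\le2-k-2A.
\end{aligned}$$
By (7), $\Phi_{(k+A)/\lambda}(y_A)\le2-k-A$, and the epoch is accepted. Each epoch is thus rejected with conditional probability at most $1/10$.

Let $Z$ be the number of rejected epochs minus the number of other epochs so far. Since $\frac1{10}\cdot9+\frac9{10}\cdot\frac19=1$, the process $9^Z$ is a nonnegative supermartingale starting at $1$. Failure requires $Z$ to reach $1$, which has probability at most $1/9$.

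The expected number of runs is at most $9/8$. For $\ell=L$ we have $K\le81T$, so Lemma 3.1 gives (9). $\square$

As in [11], the Lipschitz constant need not be known.

**Corollary 3.3.** *Run Algorithm 1 with any $\ell=\ell_0\le L$, and double $\ell$ after each FAIL. An $\epsilon$-solution is found at expected cost (9) plus $O\big((r\lambda+m\sqrt\lambda)\log(2L/\ell_0)\big)$.*

*Proof.* By Lemma 3.1, a run costs
$$O\big(r\lambda+m\sqrt\lambda\big)+O\big(r\lambda\ell\Delta/\epsilon^2+m\sqrt{\lambda\ell\Delta}/\epsilon\big).$$
At most $\log_2(2L/\ell_0)$ runs have $\ell<L$, and their second terms sum geometrically to at most the order of (9). Let $\ell^*\in[L,2L)$ be the first value in the doubling sequence that is at least $L$. The run with $\ell=2^j\ell^*$ takes place with probability at most $9^{-j}$ and costs $O(2^j)$ times (9). Summing over $j$ proves the claim. $\square$

To compare with (2), solve the bound of Lemma 3.1 for $\epsilon$. Given a budget of $Q\ge C(r\lambda+m\sqrt\lambda)$ queries, with $C$ an absolute constant, the tolerance can be set so that
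$$\omega(x)=O\left(\sqrt{\frac{r\lambda L\Delta}{Q}}+\frac{m\sqrt{\lambda L\Delta}}{Q}\right)$$
with probability at least $8/9$. The inverse square root rate is kept, now for the true measure and with every objective protected. The number $m$ enters polynomially only in the faster term.

### 3.2 A lower bound on the cost of each additional objective

We show that the term $m/\epsilon$ cannot be removed. In the construction, every point that harms no objective lies in a hidden tube. Each section of the tube can be seen only through at most two randomly chosen objectives.

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'>0$ on $(0,1)$. For an integer $N\ge1$, define
$$\chi_0(\xi)=1-S(\xi),\qquad\chi_j(\xi)=S(\xi-j+1)-S(\xi-j)\ \ (0<j<N),\qquad\chi_N(\xi)=S(\xi-N+1).$$
These functions are nonnegative and sum to one. At most two are positive at any point, and on $[j-1,j]$ only $\chi_{j-1}$ and $\chi_j$ can be positive.

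Let $u_0=0$, and let $u_1,\dots,u_N$ lie in the ball of radius $4$ about the origin of $\mathbb R^{n-1}$. Choose *owners* $o_0,\dots,o_N\in\{1,\dots,m\}$. For $(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$, put
$$\gamma(\xi)=\sum_j\chi_j(\xi)u_j,\qquad\beta_i(\xi)=\sum_{j:\,o_j=i}\chi_j(\xi),\qquad\rho(\xi,z)=S\big(\|z-\gamma(\xi)\|^2\big),$$
$$g_i(\xi,z)=\ln\big(1+\exp(-\xi/N)\big)+S\big(4\beta_i(\xi)+8\rho(\xi,z)-8\big).\tag{11}$$
The starting point is the origin.

**Lemma 3.4.** *There are absolute constants $C_0\ge1$ and $c_0\in(0,1]$ with the following properties.*

1. *Each $g_i$ has a $C_0$-Lipschitz gradient and satisfies $g_i(0)-\inf g_i\le1$. The Jacobian has rank at most $2$.*
2. *Every $(c_0/N)$-solution $(\xi,z)$ satisfies $\xi>N$ and $\|z-\gamma(\xi)\|<1$.*

*Proof.* See Appendix A. $\square$

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $L,\bar\Delta>0$, $0<\epsilon\le c\sqrt{L\bar\Delta}$ and $n\ge4+\log_2(mL\bar\Delta/\epsilon^2)$. Consider any randomized algorithm that makes at most*
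$$c\,m\sqrt{L\bar\Delta}/\epsilon$$
*queries. There is an instance on $\mathbb R^n$ with $L$-Lipschitz gradients, Jacobian rank at most $2$, and $f_i(x_0)-\inf f_i\le\bar\Delta$ for all $i$, on which the algorithm returns an $\epsilon$-solution with probability at most $1/2$.*

*Proof.* Let $c_1=c_0/\sqrt{C_0}$, $c=c_1/128$ and $N=\lfloor c_1\sqrt{L\bar\Delta}/\epsilon\rfloor$. Take $x_0=0$ and
$$f_i(x)=\bar\Delta\,g_i\Big(x\sqrt{L/(C_0\bar\Delta)}\Big).$$
By Lemma 3.4, this instance belongs to the stated class. Its $\epsilon$-solutions rescale to $(c_0/N)$-solutions of (11), so we may work with (11). The query budget $Q$ and the dimension satisfy
$$Q\le mN/64,\qquad2^n\ge16mN^2.$$

Choose the owners and $u_1,\dots,u_N$ independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic algorithm. We regard it as defined on all sequences of answers, and we count its output as a final point.

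**Few owners are found.** A query $(i,(\xi,z))$ *tests* $j$ if $\chi_j(\xi)>0$. It *hits* $j$ if, in addition, $i=o_j$. Since $\chi_j(\xi)=0$ implies $\chi_j'(\xi)=0$, the answer is determined by the vectors $u_l$ and the outcomes of these tests.

Condition on all $u_l$ and on the outcomes of earlier tests. The owner of an index $j$ that has not been hit is then uniform among the objectives not yet tried for $j$. So each of the first $\lfloor m/2\rfloor$ tests of $j$ produces its first hit with probability at most $2/m$.

There are at most $2Q$ tests, and at most $4Q/m$ indices receive more than $m/2$ of them. The expected number of indices hit is therefore at most $8Q/m$.

For $1\le j\le N$, let $\mathcal G_j$ be the event that neither $j-1$ nor $j$ is ever hit. If no $\mathcal G_j$ occurs, at least $N/2$ indices are hit. This has probability at most $16Q/(mN)\le1/4$.

**An unseen section is rarely crossed.** Fix $j$, and call a point *advanced* if $\xi\ge j$ and $\|z-\gamma(\xi)\|<1$. By Lemma 3.4, a successful output is advanced.

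Consider a modified oracle that answers truthfully for $\xi\le j-1$, and answers as if $\rho\equiv1$ for $\xi>j-1$. It does not depend on $u_j,\dots,u_N$. It also agrees with the true oracle on two further kinds of query:

- queries with $j-1<\xi<j$ that hit nothing, because the argument of $S$ in (11) is then nonpositive for both oracles;
- queries with $\xi\ge j$ that are not advanced, because there $\rho=1$ and $\nabla\rho=0$.

On $\mathcal G_j$, the two runs thus generate the same points up to and including the first advanced one. So success together with $\mathcal G_j$ implies that the modified run generates an advanced point.

The points of the modified run are independent of $u_j,\dots,u_N$. For a point with $\xi\ge j$, some $l\ge j$ has $\chi_l(\xi)\ge1/2$. Given the other vectors, the point is advanced only if $u_l$ falls in a fixed ball of radius $2$. This has probability at most $2^{1-n}$.

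Summing over the at most $Q+1\le2mN$ points and over $j$, the probability of success is at most
$$\tfrac14+N(Q+1)2^{1-n}\le\tfrac12.\qquad\square$$

In sufficiently high dimension, randomized algorithms need $\Omega(L\Delta/\epsilon^2)$ queries to find an $\epsilon$-stationary point of one function with $L$-Lipschitz gradient and gap $\Delta$ [2, Theorem 2]. Identical objectives, which have rank one, transfer this bound to our problem. Hence, for each fixed $r\ge2$, unrestricted $n$ and $T$ above an absolute constant, the optimal cost lies between
$$\Omega\big(T+m\sqrt T\big)\qquad\text{and}\qquad O\big(\lambda T+m\sqrt{\lambda T}\big).$$

### 3.3 A cost independent of the number of objectives

By Theorem 3.5, a method whose cost does not depend on $m$ cannot protect every objective. It can, however, protect all but a fraction $\delta\in(0,1)$ of them.

Assume, as in [11], that all objectives are bounded from below. Suppose that $L$ is known, along with a bound $\bar\Delta\ge\max_i(f_i(x_0)-\inf f_i)$. Set $\ell=L$ and
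$$\bar T=2+L\bar\Delta/\epsilon^2,\qquad H=\lceil27\bar T\rceil,\qquad W=\lceil18\sqrt{\bar T}\rceil,$$
$$b_*=\frac{16}\delta\big(4r\ln(2W)+\ln(9H)\big),\qquad b_s=\left\lceil b_*\sqrt{\frac{H}{1+\max\{s,0\}}}\right\rceil.$$

> **Algorithm 2. Admissible descent without full passes**
>
> 1. Set $y_s\leftarrow x_0$ for $-W\le s\le0$. For each $-W<s<0$, draw $b_s$ independent uniform indices, and query and store their gradients at $y_s$.
> 2. For $t=0,\dots,H-1$:
>    - Draw $b_t$ independent uniform indices, and query and store their gradients at $y_t$.
>    - Discard the gradients from times $s\le t-W$.
>    - If $D_t$ is empty, return $y_t$. Otherwise select $d_t\in D_t$ and set $y_{t+1}\leftarrow y_t+\alpha d_t$.
> 3. Return FAIL.

**Theorem 3.6.** *Algorithm 2 uses no function values. It computes and stores $O(r\delta^{-1}\bar T\log\bar T)$ gradients, regardless of $m$. With probability at least $8/9$, it returns a point $x$ such that $\omega(x)<\epsilon$ and $f_i(x)\le f_i(x_0)$ for all but at most $\delta m$ indices $i$.*

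*Proof.* The number of gradients is at most
$$W+H+b_*\big(W\sqrt H+2H\big)=O(b_*\bar T).$$
Any returned point has $\omega<\epsilon$ by Lemma 2.1.

Let $U_t=\{i:f_i(y_{t-W})\le f_i(x_0)\}$. For $i\in U_t$ and $\|d\|\le1$, the standard inequality $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$ gives
$$|v_{t-W,i}(d)|\le9\big(\sqrt{2L\bar\Delta}/\epsilon+1\big)\le W.$$
Extend the path past termination as in the proof of Theorem 3.2. Conditionally on the draws up to time $t-W$, apply Lemma 2.2 to $y_{t-W},\dots,y_t$, with $U=U_t$ and $\eta=1/(9H)$. All batches in this window have size at least $b_t$. With probability at least $8/9$, every executed step therefore satisfies
$$\frac1m\sum_{i\in U_t}e_{t,i}(d_t)\le\frac\delta2\sqrt{\frac{t+1}H}.$$

On this event, sum over the executed steps to define
$$R_i=\sum_t\frac{\mathbf 1\{i\in U_t\}\,e_{t,i}(d_t)}{t+1}.$$
Since $\sum_{t<H}(t+1)^{-1/2}\le2\sqrt H$, the average of the $R_i$ is at most $\delta$. So all but at most $\delta m$ indices have $R_i\le1$.

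For such an index, we claim that $h_i(y_\tau)\le-3\tau$ at every iterate reached. This is clear for $\tau=0$. If it holds before time $\tau$, then $i\in U_t$ for all $t<\tau$, and hence
$$\sum_{t<\tau}e_{t,i}(d_t)\le\tau R_i\le\tau.$$
Lemma 2.1 then gives $h_i(y_\tau)\le\tau-4\tau$, which proves the claim.

Because $\delta<1$, at least one such index exists. Every iterate reached therefore has $3\tau\le\bar\Delta/\theta<3H$. So the algorithm returns a point before reaching $y_H$, and the claim applies to that point. $\square$

## 4 Discussions

Oliveira and Takahashi proposed that stored gradients could replace most of the work of multi-objective steepest descent. Theorem 3.2 shows that, when the objectives far outnumber the rank, this can be done while certifying criticality and protecting every objective. Two changes make it possible: each stored constraint is relaxed according to its age, and new constraints are drawn preferentially from the objectives that have improved least. For fixed rank, an additional objective then costs order $1/\epsilon$ queries, up to logarithms, in place of $1/\epsilon^2$. Theorem 3.5 shows that this price is necessary.

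The bounds count queries and do not include the arithmetic of the direction subproblems. The objectives are compared with their starting values and need not decrease at every step. Unlike the central descent direction of [11], the set $D_t$ is not invariant under separate rescalings of the objectives.

**Future work.** We have not determined the optimal dependence on $r$, nor whether the logarithms in (9) are needed. The lower bound uses a dimension logarithmic in $m/\epsilon$, so the term $m/\epsilon$ might be reducible in constant dimension. Finally, Theorem 3.6 makes the number of stored gradients independent of $m$, as asked in [11], but only by allowing some unprotected objectives. We do not know whether (9) can be attained with such memory while protecting all of them.

## A Proof of Auxiliary Lemma 3.4

**Part 1.** At any $\xi$, at most two of the $\chi_j$ have a nonzero derivative of first or second order, and $\|u_j\|\le4$. Hence the first two derivatives of $\gamma$ and of each $\beta_i$ are bounded by absolute constants.

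The derivatives of $\rho$ vanish unless $\|z-\gamma(\xi)\|<1$. By the chain rule, the gradient and the Hessian of $\rho$ are therefore bounded in norm by absolute constants. The same follows for the second term of (11). The first term has second derivative between $0$ and $1/4$. This gives $C_0$.

At the origin $\rho=0$, so $g_i(0)=\ln2$. Also $g_i>0$ everywhere, so each gap is below $1$. Every $g_i$ is a function of the two quantities $\xi$ and $\rho$, so the Jacobian has rank at most $2$.

**Part 2.** Suppose that $g_i(\xi,z)\le\ln2$ for all $i$. Some $i$ has $\beta_i(\xi)\ge1/2$. If $\rho\ge7/8$, the second term of that $g_i$ equals $1$, which is impossible. Hence $\rho<7/8$, and
$$q\equiv\|z-\gamma(\xi)\|^2<1.$$

Suppose in addition that $\xi\le N$. For a constant $M>0$, consider the direction
$$d=\big(1,\ \gamma'(\xi)-M(z-\gamma(\xi))\big).$$
Along $d$, the first term of (11) has derivative
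$$-\frac1{N(1+\exp(\xi/N))}\le-\frac1{4N}.$$
The argument of $S$ in the second term has derivative
$$4\beta_i'(\xi)-16M\,q\,S'(q).\tag{12}$$

If $\rho\le1/2$, that argument is nonpositive, so the second term has zero gradient.

If $1/2<\rho<7/8$, then $q$ lies in the fixed compact interval $S^{-1}([1/2,7/8])\subset(0,1)$. On this interval $qS'(q)$ is bounded away from zero. A sufficiently large absolute constant $M$ therefore makes (12) nonpositive for every $i$. Since $S'\ge0$, the second term then has nonpositive derivative along $d$.

In both cases, $\nabla g_i^Td\le-1/(4N)$ for all $i$. Moreover $\|d\|\le C_1$ for an absolute constant $C_1\ge1$. By (1), $\omega(\xi,z)\ge1/(4C_1N)$. With $c_0=1/(8C_1)$, no point with $\xi\le N$ is a $(c_0/N)$-solution. $\square$
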